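# How little help is enough: sharp bounds on the expected number of Jokers in concurrent games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Joker games of van den Bos and Stoelinga, Player 1 may spend a Joker to dictate one round of a concurrent game. We determine how many Jokers she may need, in expectation, to turn a chance of winning into a certainty. Fix integers $m\ge2$ and $0\le k\le T$. Among all $T$-round games in which she has at most $m$ actions per state and needs at least $k$ Jokers, a chain of $k$ hide-or-run games has the largest value. This is an exact isoperimetric inequality for concurrent games. With $m$ actions and $T$ rounds, a game of value $p>0$ needs at most $2\sqrt{(m-1)T\ln(1/p)}$ Jokers in expectation, and the constant 2 is optimal. For infinite games with at most $m$ actions for Player 1, a Borel winning condition and positive value, we prove an analogue of Talagrand's inequality, again with the optimal constant. Finally, for arbitrary finite action sets, the expected numbers of Jokers that the two players need in a $T$-round game satisfy $J_1J_2\le T$. This is optimal up to one Joker per player.

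## 1 Introduction

**Winning with help.** In a concurrent game, two players choose their actions simultaneously, and often neither can be sure to win. Van den Bos and Stoelinga [BS25] measure how far Player 1 is from winning by counting *Jokers*. A Joker lets her choose both actions and the next state for one round. They compute the least number of Jokers that wins a reachability game, use it to steer test cases, and show that randomization can save Jokers.

An older measure is the *value*: the probability of winning that Player 1 can guarantee on her own. We ask how the two measures are related. If she can win with probability $p$ without help, how much help makes her win certain?

If Jokers are counted on the worst play, as in [BS25], the value says little. Winning the majority of $T$ rounds of matching pennies, for odd $T$, has value $1/2$ but takes $(T+1)/2$ Jokers in the worst case. We therefore count Jokers in expectation, while still requiring that *every* play is won.

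**Our approach.** It is tempting to fix optimal strategies and treat the game as a random process. This fails because Jokers must be played in advance. A process of $T$ steps, each fatal with a tiny probability, succeeds almost always, yet it needs $T$ Jokers to succeed surely. Optimal strategies in concurrent games take risks of this kind even when there are only two actions.

Player 1 must therefore change her own randomization as well. Our main tool is a reweighting lemma that removes rare risks from a mixed action and gives the exact cost of doing so. Its worst case is the classical hide-or-run game. We show that this worst case persists over any number of rounds.

**Contributions.** Let $J$ be the expected number of Jokers that Player 1 needs to win surely. In (1)–(3), she has at most $m\ge 2$ actions per state. No bound depends on the number of states or on the number of actions of Player 2.

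1. For all integers $0\le k\le T$, we find the largest possible value of a $T$-round game with $J\ge k$ (Theorem 5.3).
2. Every Borel game of value greater than $p>0$ can be won surely with Joker probabilities $\theta_1,\theta_2,\dots$ that satisfy $\mathbb E\exp\big(\sum_t\theta_t^2/(4(m-1))\big)\le1/p$ (Theorem 6.1). Almost surely, only $o(\sqrt T)$ of the first $T$ moves are Jokers.
3. A $T$-round game has value at most $\exp\big(-J^2/(4(m-1)T)\big)$. For fixed $m$, this is asymptotically exact when $J$ is of order $\sqrt T$. The constant and the rate in (2) are optimal (Theorems 7.1 and 7.2).
4. For arbitrary finite action sets, the Joker numbers of the two players in a $T$-round game satisfy $J_1J_2\le T$. A version with prices holds for all Borel games (Theorem 8.1).

**Paper organization.** Section 2 discusses earlier work. Sections 3 and 4 fix the model. Section 5 gives the exact inequality, Section 6 treats infinite games, and Section 7 gives the asymptotics. Section 8 concerns determinacy, and Section 9 concludes. All proofs are in the appendix.

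## 2 Related work

**Jokers and resilience.** Joker games build on the synthesis of resilient controllers [DNT16, NWZ20]. Grover et al. [GZC+26] study expected and worst-case numbers of disturbances in stochastic systems. These works compute a count for a given system. We relate such a count to the value, uniformly over all games.

**Controlled random processes.** The closest earlier work is by Lichtenstein, Linial and Saks [LLS89]. They consider $T$ fair coin tosses and a controller who may set a coin before it is tossed. In terms of the success probability, they determine the expected number of interventions needed to guarantee success. Their results are related to Harper's isoperimetric theorem. Our question, including the use of the expected count, is theirs transferred to concurrent games. Their processes correspond to games made of matching pennies. Such games are not extremal here, even asymptotically (Remark 7.3).

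**Concentration of measure.** Theorem 6.1 has the form of Talagrand's convex distance inequality [Tal95]. Sums of squared intervention probabilities also appear in Marton's coupling method [Mrt96]. Etesami, Mahloujifar and Mahmoody [EMM20] give online versions of concentration. In these works there is no opponent, and a random value may be changed after it has been seen.

**Coin flipping.** Ben-Or and Linial [BL85] asked how many adaptive corruptions bias a coin-flipping protocol. Up to polylogarithmic factors, the square root of the number of parties suffices to make *some* outcome very likely [KKR18, HK20]. Efron [Efr26] uses a related attack for Byzantine agreement. Theorem 8.1 is also a statement about some player. It gives the whole trade-off between the two outcomes, with certain success and against a strategic opponent. It counts interventions, whereas [HK20] counts parties who may speak repeatedly.

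**Concurrent games.** The hide-or-run game goes back to Everett [Eve57]; see also [AHK07]. Near-optimal strategies can require extremely small probabilities [HKM09]. We pass to Borel conditions by adapting the auxiliary game of Martin [Mar98].

## 3 Concurrent games

We use the games of [BS25], but allow countably many states and any Borel winning condition.

**Definition 3.1.** A *game* is a tuple $G=(Q,q^0,\Gamma_1,\Gamma_2,\mathit{Moves},W)$, where:

- $Q$ is a countable set of states and $q^0\in Q$ is initial;
- $\Gamma_i(q)$ is the finite non-empty set of Player $i$ actions at $q$;
- $\mathit{Moves}(q,a_1,a_2)$ is a finite non-empty set of next states, for $a_i\in\Gamma_i(q)$;
- $W$ is a Borel set of plays.

A *move* at $q$ is a triple $(a_1,a_2,q')$ with $q'\in\mathit{Moves}(q,a_1,a_2)$. A *history* is a finite sequence of consecutive moves from $q^0$, and a *play* is an infinite one. Player 1 wins the plays in $W$, and Player 2 wins the others.

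The game has *width* $m$ if $|\Gamma_1(q)|\le m$ for all $q$. It has *horizon* $T$ if the first $T$ moves determine the winner. Throughout, $m\ge2$ and
$$n=m-1 .$$

We write $O(h)$ for the set of moves available after history $h$, and $G_h$ for the game that remains. Nondeterminism is resolved by Player 2. Formally, he chooses a *reply*: an action of his own, together with a permitted next state for each action of Player 1. An action $a$ and a reply $b$ determine a move $o(a,b)$. For a mixed action $\beta$ of Player 1 and a function $v$ on $O(h)$, put
$$\mathbb E_{\beta,b}[v]=\sum_{a:\,\beta(a)>0}\beta(a)\,v(o(a,b)),\qquad \mathrm{val}_h(v)=\max_\beta\min_b\mathbb E_{\beta,b}[v].$$

Strategies may use randomization and memory. The *value* of $G$ is $\mathrm{val}(G)=\sup_\sigma\inf_\tau\mathbb P^{\sigma,\tau}(W)$. For a finite horizon, backward induction gives $\mathrm{val}(G_h)=\mathrm{val}_h\big(o\mapsto\mathrm{val}(G_{ho})\big)$.

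## 4 Joker games

**Definition 4.1.** In the *Joker game* of $G$, Player 1 may play any $o\in O(h)$ as a *Joker*, in place of an action. The next move is then $o$, whatever the simultaneous reply. Both players see which moves were Jokers, but the winner depends only on the moves.

A strategy in this game is a *Joker strategy*. It is *surely winning* if every play in which all her choices have positive probability belongs to $W$.

We write $\theta_t$ for the conditional probability, given the past, that move $t$ is a Joker. We write $N_T$ for the number of Jokers among the first $T$ moves.

**Definition 4.2.** The *Joker number* of $G$ is
$$J(G)=\inf_\sigma\sup_\tau\mathbb E^{\sigma,\tau}[N_\infty],$$
where $\sigma$ ranges over the surely winning Joker strategies, and $\inf\emptyset=\infty$.

Composing strategies shows that, for every move $o$ and every mixed action $\beta$,
$$J(G_h)\le1+J(G_{ho}),\qquad J(G_h)\le\max_b\mathbb E_{\beta,b}\big[o'\mapsto J(G_{ho'})\big].\tag{1}$$

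**Example 4.3.** Suppose that Player 1 must win two out of three rounds of matching pennies. She can toss a fair coin until she first loses a round, and then use Jokers as needed. This takes two Jokers in the worst case, but only $\frac12\cdot2+\frac14\cdot1=\frac54$ in expectation.

## 5 An exact inequality for finite horizons

We look for the games that combine a large value with a large Joker number.

**Definition 5.1.** The *crossing game* $C_{k,T}$ of width $m$ has states $0,\dots,k$ and $\bot$, and starts in $k$. States $0$ and $\bot$ are absorbing. In a state $j\ge1$, each player chooses a lane in $\{1,\dots,m\}$.

- If the lanes differ, the game moves to $j-1$.
- If both choose lane 1, the game stays in $j$.
- If both choose the same lane other than 1, the game moves to $\bot$.

Player 1 wins if state 0 is reached within $T$ moves.

For $m=2$ and $k=1$, this is hide-or-run with a deadline. To compute its value in general, define for $0\le B\le A$
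$$\Phi(A,B)=B+\frac{n(A-B)^2}{A+n(A-B)},\qquad\Phi(0,0)=0 .$$
This is the value of the $m\times m$ matrix with diagonal $(B,0,\dots,0)$ and all other entries $A$. For integers $k$, define
$$H_0(k)=\begin{cases}1&k\le0\\0&k\ge1\end{cases}\qquad\qquad H_{T+1}(k)=\Phi\big(H_T(k-1),H_T(k)\big).$$
Extend $H_T$ to the reals by linear interpolation, and put $H_T(\infty)=0$.

**Example 5.2.** We have $H_T(1)=nT/(nT+1)$ and $H_T(T)=(1-1/m)^T$. For $m=2$, the first values of $H_T(k)$ are as follows.

| | $k=0$ | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|---|
| $T=1$ | 1 | 1/2 | 0 | 0 |
| $T=2$ | 1 | 2/3 | 1/4 | 0 |
| $T=3$ | 1 | 3/4 | 16/39 | 1/8 |

Our main theorem says that crossing games are extremal.

**Theorem 5.3.** *Every game $G$ of width $m$ and horizon $T$ satisfies*
$$\mathrm{val}(G)\le H_T\big(J(G)\big).$$
*For every integer $0\le k\le T$, the crossing game has $J(C_{k,T})=k$ and $\mathrm{val}(C_{k,T})=H_T(k)$.*

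For instance, every three-round game of width 2 and value at least $1/2$ has $J\le92/53$.

The proof is an induction in which Player 1 keeps a real-valued Joker budget. She plays a Joker when some successor has a value high enough to pay for it. Otherwise all successor values lie below a known bound $A$, and she uses the following lemma.

**Lemma 5.4 (Reweighting).** *Let $h$ be a history in a game of width $m$. Let $0<B\le A$, and let $v:O(h)\to[0,A]$ satisfy $\mathrm{val}_h(v)\ge\Phi(A,B)$. Put*
$$\psi(z)=\max\Big\{B-z,\ \frac{A(B-z)}z\Big\}\quad(z>0),\qquad\psi(0)=\infty .$$
*Then some mixed action $\beta$ satisfies $\mathbb E_{\beta,b}[\psi\circ v]\le0$ for every reply $b$.*

Player 1 thus lowers her target from $\Phi(A,B)$ to $B$. In return, she meets it in a much stronger sense: small values are penalized heavily, and the value 0 is avoided altogether. The loss $\Phi(A,B)-B$ is only quadratic in $A-B$, and this is the source of the square roots below.

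*The proofs are in Appendices A.1–A.3.*

## 6 Jokers in infinite games

Without a horizon, there is no deadline by which to set a budget. Instead, Player 1 plays Jokers at random, with a probability roughly proportional to the relative gain that a Joker offers. The squares of these probabilities turn out to be summable.

**Theorem 6.1.** *Let $G$ be a game of width $m$, and let $0<p<\mathrm{val}(G)$. Then Player 1 has a surely winning Joker strategy such that, against every opponent,*
$$\mathbb E\exp\Big(\frac1{4n}\sum_{t\ge1}\theta_t^2\Big)\le\frac1p .$$

This one strategy is economical over all time spans at once.

**Corollary 6.2.** *Against every opponent, the strategy of Theorem 6.1 has the following properties.*

1. *$\mathbb E N_T\le2\sqrt{nT\ln(1/p)}$ for every $T$.*
2. *For every $T$ and $\delta\in(0,1)$, we have $N_T\le3\sqrt{nT\ln(1/(p\delta))}$ with probability at least $1-2\delta$.*
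3. *$N_T=o(\sqrt T)$ almost surely.*

*The proofs are in Appendices A.4 and A.5.*

## 7 Asymptotics and optimality

The function $H_T$ has a simple limit, and the corresponding bound already holds for every finite horizon.

**Theorem 7.1.**

1. *Every game $G$ of width $m$ and horizon $T\ge1$ satisfies $\mathrm{val}(G)\le\exp\big(-J(G)^2/(4nT)\big)$.*
2. *Fix $m$. If $k_T\ge0$ are integers with $k_T/\sqrt{nT}\to z<\infty$, then $H_T(k_T)\to e^{-z^2/4}$.*

So the bound $J\le2\sqrt{nT\ln(1/p)}$ for games of value at least $p$ is asymptotically attained, for every $m$ and every $p\in(0,1)$. The results of Section 6 are optimal too.

**Theorem 7.2.**

1. *For no $m$ can the constant 4 in Theorem 6.1 be replaced by a smaller one.*
2. *Let $0\le g(T)=o(\sqrt T)$. There are a game of width 2 and value at least $1/2$, and an opponent, against whom every surely winning Joker strategy has $N_T\ge g(T)$ for infinitely many $T$.*

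**Remark 7.3.** Suppose that $G$ consists of $T$ rounds of matching pennies, and that the winner depends only on which rounds were matches. Then $\mathrm{val}(G)\le\exp\big(-J(G)^2/(2T)\big)$. The exponent is twice that of Theorem 7.1 for $m=2$. General concurrent games can therefore need strictly more help than processes of fair coins.

In model-based testing, Player 1 is the tester and cannot really play Jokers. The Joker number still limits what a test can achieve.

**Corollary 7.4.** *Let $G$ have width $m$, and let $W$ be the set of plays that visit a set $R$ of states. Suppose that a strategy without Jokers reaches $R$ within $T\ge1$ moves with probability at least $p\in(0,1)$, against every opponent. Then*
$$T\ge \frac{J(G)^2}{4n\ln(1/p)} .$$

*The proofs are in Appendix A.6.*

## 8 Determinacy with Jokers

The bound on the width cannot be dropped from the preceding results. The game $C_{T,T}$ needs $T$ Jokers, although its value tends to 1 as $m$ grows. But Player 2 wins that game with a single Joker. This is an instance of a general law.

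Define Joker strategies for Player 2 symmetrically. In each Joker game, only one player has Jokers. Let $J_1(G)=J(G)$, and let $J_2(G)$ be the Joker number of Player 2. More generally, let a Joker played after history $h$ have a *price* $\pi(h)\ge0$.

**Theorem 8.1.** *Let $G$ be any game. Suppose that $\sum_t\pi(h_t)^2\le D$ along every play, where $h_0,h_1,\dots$ are its prefixes. Let $x,y>0$ and $xy>D$. Then Player 1 can win surely at expected price at most $x$, or Player 2 can win surely at expected price at most $y$.*

*In particular, with the convention $0\cdot\infty=0$, every game of horizon $T$ satisfies*
$$J_1(G)\,J_2(G)\le T .$$

Thus one of the two players needs at most $\sqrt T$ Jokers in expectation. The entire trade-off is attained up to one Joker per player.

**Theorem 8.2.** *Let $x,y>0$ be rationals whose product $T$ is an integer. Then some game of horizon $T$ has $J_1\ge x-1$ and $J_2\ge y-1$.*

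*The proofs are in Appendix A.7.*

## 9 Conclusions

For games of given width and horizon, we have found the largest value compatible with each integer Joker number. The extremal games are chains of hide-or-run games. The same one-round lemma gives an optimal concentration inequality for Borel games of bounded width. Without a bound on the width, a product law between the two players remains.

Two questions are left open. The first is the exact counterpart of Theorem 5.3 for a hard budget: given the value, how small can the probability of winning with at most $k$ Jokers be? Corollary 6.2(2) gives a bound, but not the extremal games. The second is whether similar inequalities hold when Player 1 observes the state only partially.

## Appendix A: Proofs

### A.1 The functions $\Phi$ and $H_T$

Take the matrix with diagonal $(B,0,\dots,0)$ and all other entries $A$. Subtracting each entry from $A$ gives a diagonal matrix with entries $(d_1,\dots,d_m)=(A-B,A,\dots,A)$. If $A>B$, both players can equalize it with probabilities proportional to $1/d_i$. So the original matrix has value $A-(\sum_i1/d_i)^{-1}=\Phi(A,B)$. If $A=B$, its value is $A=\Phi(A,A)$.

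The function $\Phi$ is positively homogeneous, and $B\le\Phi(A,B)\le A$. It is convex, being a linear function plus the square of a linear function divided by a positive linear function. For $A>0$ and $u=1-B/A$, direct calculation gives
$$\frac{\Phi(A,B)}A=1-\frac u{1+nu},\qquad\frac B{\Phi(A,B)}=1-\frac{nu^2}{1+(n-1)u}.\tag{2}$$

By induction, $H_T$ is non-increasing, $H_T(s)>0$ exactly when $s<T+1$, and $H_T(1)=nT/(nT+1)$.

For integers $k$, put $r_T(k)=H_T(k)/H_T(k-1)$ if $k\le T$, and $r_T(k)=0$ otherwise. Then $H_T(k)=r_T(k)H_T(k-1)$ for all $k$.

**Lemma A.1.** *The ratio $r_T(k)$ is non-increasing in $k$, and $r_T(1)<1$.*

*Proof.* We have $r_T(1)=H_T(1)<1$. Monotonicity is clear for $T=0$.

Put $\varphi(r)=\Phi(1,r)$. By (2), $\varphi$ is positive on $[0,1]$, and both $\varphi(r)$ and $r/\varphi(r)$ are non-decreasing there. From $H_{T+1}(k)=H_T(k-1)\varphi(r_T(k))$ we get
$$r_{T+1}(k)=\varphi(r_T(k))\cdot\frac{r_T(k-1)}{\varphi(r_T(k-1))},$$
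where both sides vanish for $k>T+1$. By induction, both factors are non-negative and non-increasing in $k$. ∎

### A.2 Proof of Lemma 5.4

By scaling, assume $A=1$. Put $u=1-B\in[0,1)$ and $e=u/(1+nu)$, so that $\Phi(1,B)=1-e$. Write $v_{ab}=v(o(a,b))$. An optimal mixed action $\alpha$ satisfies
$$\sum_a\alpha(a)(1-v_{ab})\le e\quad\text{for every }b.\tag{3}$$
All terms are non-negative, so $\alpha(a)v_{ab}\ge\alpha(a)-e$ for all $a$ and $b$. Define the weights
$$\gamma(a)=\min\Big\{\alpha(a),\ \frac{\max\{\alpha(a)-e,0\}}{1-u}\Big\}.$$

If $\gamma(a)>0$, then for every $b$ we have $v_{ab}>0$ and $\gamma(a)\le\alpha(a)\min\{1,v_{ab}/(1-u)\}$. For $0<z\le1$, the definition of $\psi$ gives
$$\psi(z)+u=(1-z)\max\{1,(1-u)/z\}.$$
Hence $\gamma(a)(\psi(v_{ab})+u)\le\alpha(a)(1-v_{ab})$. Put $S=\sum_a\gamma(a)$. By (3),
$$\sum_{a:\,\gamma(a)>0}\gamma(a)\psi(v_{ab})\le e-uS .$$
It suffices to show that $S\ge1/(1+nu)$. Then the right-hand side is at most 0, and $\beta=\gamma/S$ is as required.

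Every action satisfies $\gamma(a)\ge\alpha(a)-e$. Suppose first that some action has $\gamma(a)=\alpha(a)$. There are at most $n$ others, so $S\ge1-ne=1/(1+nu)$.

Otherwise, every action has $\gamma(a)\ge(\alpha(a)-e)/(1-u)$. Then $S\ge(1-me)/(1-u)=1/(1+nu)$. ∎

### A.3 Proof of Theorem 5.3

We prove the following claim by induction on the horizon $T$.

> If $s\ge0$ is real, $\mathrm{val}(G)>0$ and $\mathrm{val}(G)\ge H_T(s)$, then $J(G)\le s$.

A game of positive value and horizon $T$ has a winning play, which $T$ Jokers enforce. So the claim holds whenever $s\ge T$, and in particular for $T=0$.

Now let $G$ have horizon $T+1$, and let $0\le s<T+1$ with $\mathrm{val}(G)\ge H_{T+1}(s)$. Write $s=k+\varepsilon$, with $k$ an integer and $0\le\varepsilon<1$. Put
$$f=H_T,\qquad A=f(s-1),\qquad B=f(s),\qquad\rho=1-r_T(k+1).$$
Then $0<B\le A$, and $\rho>0$ by Lemma A.1. For each first move $o$, let $v(o)=\mathrm{val}(G_o)$. Convexity of $\Phi$ gives
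$$\mathrm{val}(G)\ge(1-\varepsilon)\Phi(f(k-1),f(k))+\varepsilon\Phi(f(k),f(k+1))\ge\Phi(A,B).$$

*Two bounds on $f$.* We first show that
$$f(s-z)\le B+\rho Az\qquad(0\le z\le1),\tag{4}$$
$$f(s+z)\le\frac B{1+\rho z}\qquad(z\ge0).\tag{5}$$

The left-hand side of (4) is linear on $[0,\varepsilon]$ and on $[\varepsilon,1]$, so it suffices to check three points.

- At $z=0$, equality holds.
- At $z=\varepsilon$, we have $f(k)-B=\varepsilon\rho f(k)\le\varepsilon\rho A$.
- At $z=1$, we need $B\ge(1-\rho)A$. This is a convex combination of $f(k+1)=(1-\rho)f(k)$ and $f(k)\ge(1-\rho)f(k-1)$. The latter holds by Lemma A.1.

For (5), take an integer $j\ge k$. On the interval $(j,j+1)$, Lemma A.1 gives
$$-f'=f(j)-f(j+1)\ge\rho f(j)\ge\rho f .$$
Hence $f(s+z)\le Be^{-\rho z}\le B/(1+\rho z)$.

*Case 1: $s\ge1$, and $v(o)\ge A$ for some $o$.* By induction, $J(G_o)\le s-1$. By (1), $J(G)\le s$.

*Case 2: otherwise.* Now $v\le A$ everywhere, because $A=1$ when $s<1$. Take $\psi$ and $\beta$ from Lemma 5.4. To each move with $v(o)>0$, assign the budget
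$$s_o=s+\frac{\psi(v(o))}{\rho A}.$$
We check that $s_o\ge0$ and $v(o)\ge f(s_o)$.

Suppose that $v(o)<B$. Then $s_o=s+z$ with $z=(B-v(o))/(\rho v(o))>0$. By (5), $f(s_o)\le B/(1+\rho z)=v(o)$.

Suppose that $v(o)\ge B$. Then $s_o=s-z$, where
$$0\le z=\frac{v(o)-B}{\rho A}\le\frac{A-B}{\rho A}\le1 .$$
By (4), $f(s_o)\le v(o)$. If $s\ge1$, then clearly $s_o\ge0$. If $s<1$, then $A=1$ and $B=1-\rho s$, so $z\le s$ and again $s_o\ge0$.

By induction, $J(G_o)\le s_o$ whenever $v(o)>0$. Only such moves can occur under $\beta$. So (1) gives
$$J(G)\le s+\frac1{\rho A}\max_b\mathbb E_{\beta,b}[\psi\circ v]\le s .$$
This proves the claim.

*The inequality.* Suppose that $\mathrm{val}(G)>H_T(J(G))$. Then $\mathrm{val}(G)>0$ and $0<J(G)\le T$. By continuity, $\mathrm{val}(G)\ge H_T(s)$ for some $0\le s<J(G)$. This contradicts the claim.

*Equality.* Backward induction and A.1 give $\mathrm{val}(C_{k,T})=H_T(k)$. Clearly $k$ Jokers win. Conversely, a surely winning strategy never gives positive probability to a lane other than 1 before state 0 is reached, since Player 2 might choose the same lane. Against the opponent who always chooses lane 1, it therefore advances only by Jokers, and it needs $k$ of them. ∎

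### A.4 Certificates for Borel games

This subsection adapts the auxiliary game of [Mar98]. We use Borel determinacy [Mar75]: in a turn-based game of perfect information on a countable tree, with a Borel winning set, one player has a winning strategy.

A *rule* $R_i$ for Player $i$ assigns to each history $h$ and each $p\in(0,1)$ a relatively open set $R_i(h,p)\subseteq[0,1]^{O(h)}$. Rules $R_1,R_2$ are *complementary* if, for all $h$, all $p+q<1$ and all $v\in[0,1]^{O(h)}$,
$$v\in R_1(h,p)\quad\text{or}\quad1-v\in R_2(h,q).$$

Let $c$ map histories to $[0,1)$. Call a history *live* if $c$ is positive on all its prefixes, itself included. Write $c_h$ for the function $o\mapsto c(ho)$. We call $c$ a *certificate of level $p$* for Player $i$ if:

- $c$ has value $p$ on the empty history;
- $c_h\in R_i(h,c(h))$ for every live $h$;
- Player $i$ wins every play all of whose prefixes are live.

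**Lemma A.2.** *Let the rules be complementary, and let $p,q>0$ with $p+q<1$. Then Player 1 has a certificate of level $p$, or Player 2 has a certificate of level $q$.*

*Proof.* Consider a game between Proposer and Chooser. Its positions are pairs $(h,r)$, and it starts at the empty history with $r=p$. Proposer picks a rational vector $v\in R_1(h,r)\cap[0,1)^{O(h)}$. Chooser picks a move $o$ with $v(o)>0$, and the next position is $(ho,v(o))$. A player who cannot move loses. Proposer wins an infinite run if the resulting play is in $W$. This game is Borel, hence determined.

Suppose that Proposer has a winning strategy. Each history is produced by at most one run consistent with it. Let $c(h)$ be the final $r$ of that run, and let $c(h)=0$ if there is no such run. This is a certificate of level $p$ for Player 1.

Suppose that Chooser has a winning strategy. We build a certificate $c$ of level $q$ by induction on the length of histories. For each live $h$, we also keep a run consistent with his strategy that ends in a position $(h,r)$ with $r+c(h)<1$. The empty run serves at the start.

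Given $h$ and its run, let $w(o)$ be the infimum of $v(o)$ over all legal next proposals $v$ that he answers with $o$. Here $\inf\emptyset=1$.

We claim that $w\notin R_1(h,r)$. Otherwise, openness gives a legal proposal $v$ with $v(o)<w(o)$ where $w(o)>0$, and $v(o)=0$ elsewhere. His answer $o$ has $v(o)>0$, hence $v(o)<w(o)$. This contradicts the definition of $w(o)$.

By complementarity, $1-w\in R_2(h,c(h))$. By openness, we can choose $c_h\in R_2(h,c(h))$ with $c(ho)<1-w(o)$ where $w(o)<1$, and $c(ho)=0$ elsewhere. If $c(ho)>0$, some legal proposal $v$ answered with $o$ has $v(o)+c(ho)<1$. Extend the run by $v$ and $o$. On successors of histories that are not live, put $c=0$.

A play with only live prefixes arises from an infinite run consistent with Chooser's strategy. It is therefore not in $W$. ∎

### A.5 Proofs for Section 6

*Proof of Theorem 6.1.* Use the rules
$$R_1(h,r)=\{v:\mathrm{val}_h(v)>r\},\qquad R_2(h,r)=\{v:1-\mathrm{val}_h(1-v)>r\}.$$
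They are open and complementary. Choose $q$ with $1-\mathrm{val}(G)<q<1-p$.

Suppose that Player 2 has a certificate $c$ of level $q$. By the minimax theorem, he can play so that $c$, stopped when it reaches 0, is a submartingale. As $c\le1$, the history at any given time is live with probability at least $q$. So with probability at least $q$, all prefixes are live and he wins. This contradicts $q>1-\mathrm{val}(G)$.

By Lemma A.2, Player 1 therefore has a certificate $c$ of level $p$. At a live history $h$, let $o^*$ maximize $c_h$, and put $A=c(ho^*)$. Then $A>c(h)$. We define her choice at $h$, with Joker probability $\theta$, so that against every reply the next history $h'$ is live and
$$\mathbb E\big[c(h)/c(h')\big]\le e^{-\theta^2/(4n)}.\tag{6}$$

If $c(h)/A\le1-1/(3n)$, she plays the Joker $o^*$ with probability $\theta=1$. Then (6) holds.

Otherwise, by (2), there is $u\in(0,1/(2n))$ such that $B=(1-u)A$ satisfies $\Phi(A,B)=c(h)$. Take $\beta$ from Lemma 5.4, applied to $c_h$. Since $\psi(z)\ge A(B/z-1)$, we have $\mathbb E_{\beta,b}[1/c_h]\le1/B$ for every $b$. She plays the Joker $o^*$ with probability $\theta=2nu$, and plays $\beta$ otherwise. By (2), $\Phi(A,B)/B\le1/(1-nu^2)$. Hence
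$$\mathbb E\Big[\frac{c(h)}{c(h')}\Big]\le\Phi(A,B)\Big(\frac\theta A+\frac{1-\theta}B\Big)=\frac{\Phi(A,B)}B(1-\theta u)\le\frac{1-2nu^2}{1-nu^2}\le1-nu^2 .$$
As $nu^2=\theta^2/(4n)$, this proves (6).

All histories consistent with this strategy are live, so it is surely winning. Let $h_T$ be the history after $T$ moves. By (6),
$$\frac1{c(h_T)}\exp\Big(\frac1{4n}\sum_{t\le T}\theta_t^2\Big)$$
is a supermartingale with initial value $1/p$. The theorem follows from $c\le1$ and monotone convergence. ∎

*Proof of Corollary 6.2.* Put $V=\sum_t\theta_t^2$ and $\Theta_T=\sum_{t\le T}\theta_t$. By Cauchy–Schwarz, $\Theta_T\le\sqrt{TV}$.

(1) Jensen's inequality gives $\mathbb EV\le4n\ln(1/p)$. Moreover, $\mathbb EN_T=\mathbb E\Theta_T\le\sqrt{T\,\mathbb EV}$.

(2) By Markov's inequality, $V\le4n\ln(1/(p\delta))$ with probability at least $1-\delta$. Each increment of the martingale $N_T-\Theta_T$ lies in a predictable interval of length 1. By the Azuma–Hoeffding inequality, $N_T-\Theta_T\le\sqrt{T\ln(1/\delta)/2}$ with probability at least $1-\delta$. Add the two bounds.

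(3) Almost surely $V<\infty$. For every $t_0$, we have $\Theta_T\le t_0+\big(T\sum_{t>t_0}\theta_t^2\big)^{1/2}$. Hence $\Theta_T=o(\sqrt T)$. By Lévy's extension of the Borel–Cantelli lemmas [Wil91, §12.15], almost surely $N_T$ is bounded or $N_T/\Theta_T\to1$. ∎

### A.6 Proofs for Section 7

*Proof of Theorem 7.1.* (1) The case of value 0 is trivial. Otherwise, let $0<p<\mathrm{val}(G)$. Use the strategy of Theorem 6.1 for $T$ moves, and play no Jokers afterwards. This is surely winning, so $J(G)\le2\sqrt{nT\ln(1/p)}$. Let $p$ tend to $\mathrm{val}(G)$.

(2) Part (1), applied to crossing games, gives $\limsup H_T(k_T)\le e^{-z^2/4}$.

For the lower bound, fix $\kappa,\delta,\varepsilon\in(0,1)$. Choose $\eta>0$ with $e^{-\varepsilon^2/(4\eta)}\le\delta$, and put
$$L_t(j)=\exp\Big(-\frac{(j+\varepsilon\sqrt{nT})^2}{4\kappa n(t+\eta T)}\Big).$$
We claim that, for large $T$, we have $H_t(j)\ge L_t(j)-\delta$ for all integers $j\ge0$ and $0\le t\le T$. This is clear for $j=0$. It holds for $t=0$ by the choice of $\eta$.

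For the step from $t$ to $t+1$, we may assume $j\ge1$ and $L_{t+1}(j)>\delta$. Put
$$A=L_t(j-1),\qquad B=L_t(j),\qquad s=j+\varepsilon\sqrt{nT},\qquad \tau=t+\eta T .$$
Lowering the entries of a matrix by at most $\delta$ lowers its value by at most $\delta$. So the induction hypothesis gives $H_{t+1}(j)\ge\Phi(A,B)-\delta$. It remains to show that $\Phi(A,B)\ge L_{t+1}(j)$.

The assumption $L_{t+1}(j)>\delta$ gives $s=O(\sqrt T)$. Also $s\ge\varepsilon\sqrt{nT}$ and $\tau\ge\eta T$. Hence
$$\ell=\ln\frac AB=\frac{2s-1}{4\kappa n\tau}$$
tends to 0 as $T\to\infty$, uniformly in the $j$ and $t$ under consideration. By (2) with $u=1-e^{-\ell}$, and again uniformly,
$$\ln\frac{\Phi(A,B)}B=(1+o(1))\,n\ell^2=(1+o(1))\frac{s^2}{4\kappa^2n\tau^2}.$$
On the other hand,
$$\ln\frac{L_{t+1}(j)}B=\frac{s^2}{4\kappa n\tau(\tau+1)}\le\frac{s^2}{4\kappa n\tau^2}.$$
As $\kappa<1$, the claim follows for large $T$.

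Consequently, $\liminf H_T(k_T)\ge e^{-(z+\varepsilon)^2/(4\kappa)}-\delta$. Let $\varepsilon,\delta\to0$ and $\kappa\to1$. ∎

*Proof of Theorem 7.2.* (1) With a constant $K<4$, the proof of Theorem 7.1(1) would give $H_T(k)\le e^{-k^2/(KnT)}$. This contradicts Theorem 7.1(2) for $z>0$.

(2) Choose integers $0=S_0<S_1<\cdots$ inductively. Put $k_i=\lceil g(S_i)\rceil$ and $T_i=S_i-S_{i-1}$. By Theorem 7.1(2) with $m=2$ and $z=0$, we can take $S_i$ so large that $H_{T_i}(k_i)\ge1-2^{-i-1}$.

Play the games $C_{k_i,T_i}$ one after another, the $i$-th for exactly $T_i$ moves. Player 1 wins if she wins them all. The value is at least $1-\sum_{i\ge1}2^{-i-1}=1/2$. As in A.3, against the opponent who always chooses lane 1, a surely winning strategy uses at least $k_i$ Jokers in game $i$. So $N_{S_i}\ge g(S_i)$ for every $i\ge1$. ∎

*Proof of Remark 7.3.* Here the value is the probability of winning when the matches are independent fair coins. Fix $\lambda>0$. Let a history have Joker number $J$, and let $J',J''$ be the Joker numbers after a match and after a mismatch. By (1), $J',J''\ge J-1$ and $(J'+J'')/2\ge J$. Therefore
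$$\tfrac12\big(e^{-\lambda J'}+e^{-\lambda J''}\big)\le e^{-\lambda J}\cosh\lambda\le e^{-\lambda J+\lambda^2/2}.$$
After $T$ rounds, $e^{-\lambda J}$ is the indicator of a win. So $\mathrm{val}(G)\le e^{-\lambda J(G)+T\lambda^2/2}$. Optimize over $\lambda$. ∎

*Proof of Corollary 7.4.* Let $G'$ be the game in which $R$ must be reached within $T$ moves. Then $\mathrm{val}(G')\ge p$ and $J(G')\ge J(G)$. Apply Theorem 7.1(1) to $G'$. ∎

### A.7 Proofs for Section 8

*Proof of Theorem 8.1.* Fix $D_0$ with $D<D_0<xy$. For a history $h$, let $D(h)$ be $D_0$ minus the sum of $\pi^2$ over the proper prefixes of $h$. Then $D(h)>0$. Convert levels into budgets by
$$X_h(r)=\sqrt{D(h)}\,\frac{1-r}r\in[0,\infty]\qquad(0\le r\le1).$$
For $p,q\in(0,1)$, we have $p+q<1$ exactly when $X_h(p)X_h(q)>D(h)$.

Let $R_i(h,r)$ consist of the vectors $v$ that satisfy at least one of the following conditions.

- **(J)** Some move $o$ has $\pi(h)+X_{ho}(v(o))<X_h(r)$.
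- **(M)** Player $i$ has a mixed choice, without Jokers, under which the expectation of $X_{ho}(v(o))$ is less than $X_h(r)$ against every choice of the opponent.

These sets are open, because a witness involves only coordinates with a finite budget.

*The rules are complementary.* Fix $h$, $v$ and $p+q<1$. Write
$$\pi=\pi(h),\quad \xi=X_h(p),\quad \zeta=X_h(q),\quad \xi_o=X_{ho}(v(o)),\quad \zeta_o=X_{ho}(1-v(o)).$$
Put $d=D(h)-\pi^2>0$. Then $\xi\zeta>d+\pi^2$ and $\zeta_o=d/\xi_o$. Suppose that (J) fails for both players, so that for every move $o$,
$$\xi_o\ge\xi-\pi,\qquad\zeta_o\ge\zeta-\pi.\tag{7}$$

If $\zeta\le\pi$, then $\xi>\pi$ and $(\xi-\pi)\zeta\ge\xi\zeta-\pi^2>d$. Hence $\zeta_o\le d/(\xi-\pi)<\zeta$ for all $o$, and (M) holds for Player 2. The case $\xi\le\pi$ is symmetric.

Now let $\xi,\zeta>\pi$. By (7), all $\xi_o$ and $\zeta_o$ are positive, and therefore finite. Expanding $(\xi_o-\xi+\pi)(\zeta_o-\zeta+\pi)\ge0$ gives
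$$(\zeta-\pi)(\xi_o-\xi)+(\xi-\pi)(\zeta_o-\zeta)\le d+\pi^2-\xi\zeta<0 .$$
Suppose that (M) fails for Player 1. By the minimax theorem, Player 2 has a mixed reply with $\mathbb E\,\xi_o\ge\xi$ against every action. The last inequality then gives $\mathbb E\,\zeta_o<\zeta$. So (M) holds for Player 2.

*From certificates to strategies.* Choose levels $p,q$ whose budgets at the empty history are $x,y$. Then $p+q<1$, so Lemma A.2 gives one player a certificate $c$. At each live history, that player uses a witness for (J) or (M). The next budget is always finite, so all histories stay live and the strategy is surely winning. The price paid so far plus $X_h(c(h))$ is a non-negative supermartingale. Hence the expected total price is at most the initial budget.

*Finite horizon.* Let $\pi$ be 1 in the first $T$ rounds and 0 afterwards. Jokers after round $T$ can be omitted. If $J_1J_2>T$, there are positive $x<J_1$ and $y<J_2$ with $xy>T$. This contradicts the first part. ∎

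*Proof of Theorem 8.2.* The states are pairs $(\xi,\zeta)$ of positive rationals with an integer product, and the game starts in $(x,y)$. If $\xi\le1$, the state is absorbing and Player 1 wins. If $\xi>1$ and $\zeta\le1$, it is absorbing and Player 2 wins. Otherwise, a lottery moves to
$$\Big(\xi-1,\ \zeta+\frac{\zeta-1}{\xi-1}\Big)\qquad\text{or}\qquad\Big(\xi+\frac{\xi-1}{\zeta-1},\ \zeta-1\Big),$$
with probabilities proportional to $\xi-1$ and $\zeta-1$, respectively. Its mean is $(\xi,\zeta)$. Both successors have product $\xi\zeta-1$, so an absorbing state is reached within $T$ moves.

To implement a lottery whose first outcome has probability $j/M$, let both players choose a residue modulo $M$. The first outcome occurs if the sum of the residues lies in $\{0,\dots,j-1\}$. Either player can enforce the lottery by choosing uniformly.

Let Player 2 choose uniformly. A Joker lowers $\xi$ by at most 1, so $\xi$ plus the number of Jokers played is a submartingale. If Player 1 wins surely, then $\xi\le1$ after $T$ moves. Hence $\mathbb EN_T\ge x-1$. The same argument with $\zeta$ gives $J_2\ge y-1$. ∎
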